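# Regret Exponents under Model Misspecification: Thompson Sampling between Bounded and Linear Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with wrong models may err at a vanishing frequency and still err very often. We determine the possible pathwise growth exponents of the regret of Thompson Sampling for finite model classes. We assume a unique optimal action, mutually absolutely continuous signal laws, and log-likelihood ratios of finite variance. With two models the only exponents are $0$, $1/2$ and $1$. With at most four, every exponent in $[0,1]$ occurs. Call a problem *separating* if no model that recommends the optimal action predicts the same signal law there as a model that does not. In separating problems, regret is either bounded or at least $T^{1/2-o(1)}$, and the possible exponents are exactly $\{0\}\cup[1/2,1]$. In these problems, convergence of the posterior to a model that recommends the optimal action implies bounded regret. Without separation, for every $\kappa\in(0,1)$ there is a seven-model Gaussian bandit in which the posterior converges almost surely to such a model and regret is $T^{\kappa+o(1)}$. Fractional exponents also occur on an open set of two-market pricing problems with an outside option, where we compute them in closed form.

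## 1 Introduction

A firm that learns from a misspecified model has two questions about its mistakes. One is whether they eventually become rare. The other is how many it makes along the way. Long-run average payoffs answer only the first, since they do not distinguish a firm that errs ten times in all from one that errs in $T^{0.99}$ of its first $T$ periods.

Dai, Chen and Qian (2026), henceforth DCQ, address the first question for Thompson Sampling (TS) over a finite class of models. With two models that recommend different actions, they find self-confirming, uniform-dominance and self-defeating regimes. With more models, they give sufficient conditions for ergodicity and for transience of the posterior. They compute limiting average regret in each regime, and they observe that regret is sublinear when the posterior concentrates on a model that recommends the optimal action.

This paper asks how far those conclusions can be sharpened. *When average regret vanishes, how fast can cumulative regret grow, and does convergence of beliefs limit that growth?*

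We work under the regularity conditions of Assumption 1, which include a unique optimal action. The answer turns on whether the problem is *separating*: whether the models that recommend the optimal action make predictions about it that differ from those of all other models. There are three main findings.

- **A gap under separation.** With any finite number of models, regret is almost surely either bounded or at least $T^{1/2-o(1)}$ (Theorem 1). Convergence to a model that recommends the optimal action implies bounded regret (Theorem 2).
- **Every exponent above the gap.** Two models allow only the exponents $0$, $1/2$ and $1$ (Proposition 1). A separating four-model problem with an omitted spillover of strength $\rho\ge1$ has exponent $(2/\pi)\arctan\rho$, which takes every value in $[1/2,1)$ (Theorem 3).
- **No restriction without separation.** For every $\kappa\in(0,1)$, there is a seven-model Gaussian bandit with regret $T^{\kappa+o(1)}$ in which the posterior converges almost surely to a single model. That model recommends the optimal action and predicts its reward distribution exactly (Theorem 4). Thus the sublinear bound of DCQ cannot be replaced by $O(T^{1-\varepsilon})$ for any universal $\varepsilon>0$.

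Exponents strictly between $0$ and $1$ require a tie in fit at the optimal action. Such a tie can be built into the economic environment, because all models agree about an outside option. To illustrate, we take two copies of the market in DCQ's pricing application and let the firm stay closed in any period. On an open set of demand and cost parameters, staying closed is optimal, yet the firm operates in $T^{\kappa+o(1)}$ of the first $T$ periods. The exponent is explicit and ranges over all of $(0,1)$ (Theorem 5). The posterior in these problems is neither ergodic nor transient.

**Related literature.** The study of misspecified learning goes back to Berk (1966) and, with endogenous data, to Nyarko (1991). Esponda and Pouzo (2016) introduce Berk–Nash equilibrium, and Esponda, Pouzo and Yamamoto (2021) describe the evolution of action frequencies. Frequencies do not register actions played $o(T)$ times, which are our subject.

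The closest antecedent of Theorem 1 is Fudenberg, Lanzani and Strack (2021). They use fluctuations of the likelihood ratios among tied Kullback–Leibler minimizers to show that a limit action must be a best reply to all of them. We use the same idea to count departures from the action.

In correctly specified structured bandits, the cost of exploration comes from alternatives that agree with the truth at its optimal action but recommend another one (Agrawal, Teneketzis and Anantharam, 1989; Lattimore and Munos, 2014). Separation is a misspecified counterpart of the absence of such alternatives.

Polynomial lower bounds on *expected* regret are known for TS with certain priors (Honda and Takemura, 2014). They are also known for optimized index policies with a misspecified variance, where the power can approach one (Fan and Glynn, 2024). Those bounds come from rare runs of poor early rewards. Our constructions have matching upper and lower exponents on almost every path.

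Two mechanisms come from probability theory. The first is oblique reflection in a wedge. Varadhan and Williams (1985) introduced the angle parameter and the harmonic functions that we perturb in proving Theorem 3, and Williams (1987) found the corresponding exponent for local time at the corner. Aspandiiarov, Iasnogorodski and Menshikov (1996) and da Costa, Menshikov and Wade (2023) develop the Lyapunov method for passage times of reflected walks. Lakner, Reed and Zwart (2017) study the variation of the reflection term.

The second is the trap mechanism of Kesten, Kozlov and Spitzer (1975) and Bouchaud (1992), in which exponentially rare depths cause exponentially long delays. It underlies Theorem 5. We show that posterior sampling over a few fixed models generates both mechanisms.

Section 2 sets up the problem. Section 3 gives the lower bound and shows that it is sharp. Section 4 treats problems without separation and collects the classification. Section 5 concludes. All proofs are in the appendices.

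## 2 Model Setup

There are finite sets of actions $\mathcal A$ and models $\Theta$. Action $a$ produces a signal with law $g_a$, independently of the past, and the reward is a function of the action and the signal. In all our examples except the pricing application, the signal is the scalar reward itself.

Model $\theta$ assigns the signal a density $f_{\theta,a}$ and has a unique optimal action $\phi(\theta)$. True and perceived mean rewards are finite, and $g(a)$ denotes the true mean. The prior $\pi_0$ has full support. In period $t$, TS draws $\theta_t\sim\pi_t$, plays $A_t=\phi(\theta_t)$, and obtains $\pi_{t+1}$ by Bayes' rule.

**Assumption 1.** The true mean $g(a)$ has a unique maximizer $a^*$. For each action $a$, the true law and the model laws are mutually absolutely continuous, and every $\log(f_{\theta,a}/f_{\theta',a})$ is square integrable under $g_a$.

This assumption is in force throughout. Define
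$$
\mathrm{Regret}_T=\sum_{t<T}\big(g(a^*)-g(A_t)\big),\qquad N_T=\#\{t<T:A_t\ne a^*\}.
$$
Since $a^*$ is unique, regret and the number of mistakes $N_T$ agree up to constant factors.

**Definition 1 (Regret Exponent).** A path has *regret exponent* $\kappa$ if $\log(1+\mathrm{Regret}_T)/\log T\to\kappa$. Regret is *linear* if $\liminf_T\mathrm{Regret}_T/T>0$.

The problem is held fixed as $T$ grows, and all results hold for every full-support prior.

**Definition 2 (Separation).** A model is *good* if it recommends $a^*$, and *bad* otherwise. Two models are *twins* if they predict the same signal law at $a^*$. The problem is *separating* if no good model has a bad twin.

Finally, $\theta$ is *best-fitting* if $\mathbb E_{g_{a^*}}\log(f_{\theta,a^*}/f_{\theta',a^*})\ge0$ for all $\theta'$. We write $\Theta^*$ for the set of these models, which are the Kullback–Leibler minimizers at $a^*$.

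## 3 The Square-Root Gap

### 3.1 A Lower Bound for General Model Classes

**Theorem 1 (Regret Gap).** *The following hold almost surely.*

1. *If every best-fitting model is good, regret is bounded or linear. If every best-fitting model is bad, regret is linear.*
2. *If some best-fitting model is bad and has no good twin, then $\mathrm{Regret}_T\ge T^{1/2-o(1)}$.*

*In particular, in a separating problem regret is either bounded or at least $T^{1/2-o(1)}$.*

For part 2, it is not enough that the bad model occasionally overtakes each good one. It must overtake all of them at once. This would fail if its log-likelihood were a convex combination of theirs. However, a geometric mean of distinct densities integrates to less than one, so no model has such a log-likelihood. Data from $a^*$ therefore give the bad model a lead of roughly $\sqrt T$, and undoing that lead takes roughly $\sqrt T$ mistakes.

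Separation also strengthens the consequence of posterior concentration as far as possible.

**Theorem 2 (Concentration Implies Bounded Regret).** *Let $\nu$ be a good model with no bad twin. Almost surely on the event $\{\pi_t(\nu)\to1\}$, regret is bounded.*

### 3.2 Two Models

**Proposition 1 (Two-Model Exponents).** *If $|\Theta|=2$, then almost surely the regret exponent exists and belongs to $\{0,1/2,1\}$. Each of these values occurs almost surely in some separating two-model problem.*

The exponent $1/2$ lies on the border between DCQ's uniform-dominance and self-defeating regimes. The log-odds have no drift while the good model leads, and they are pushed back whenever the bad model leads. Regret then behaves like the local time of a reflected random walk.

### 3.3 Four Models and an Omitted Spillover

A firm has two divisions. In division $k$ it keeps the current policy ($a_k=0$) or tries a new one ($a_k=1$). The divisions produce independent outcomes $y_1,y_2\in\{0,1\}$. The firm observes the reward $y_1+2y_2$, which reveals both. Fix $\rho>0$ and put $\epsilon=1/(4+4\rho)$.

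The model class is $\Theta=\{0,1\}^2$, and model $\theta$ says that policy $\theta_k$ suits division $k$. It treats the outcomes as independent, with
$$
\mathbb P_\theta(y_k=1\mid a)=\begin{cases}(1+\epsilon)/2,&a_k=\theta_k,\\(1-\epsilon)/2,&a_k\ne\theta_k.\end{cases}
$$
Thus $\phi(\theta)=\theta$. The true success probabilities are as follows.

| Action | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| Division 1 | $\frac12$ | $\frac12-\epsilon$ | $\frac12-\rho\epsilon$ | $\frac12-\epsilon$ |
| Division 2 | $\frac12$ | $\frac12-\rho\epsilon$ | $\frac12-\epsilon$ | $\frac12-\epsilon$ |

The optimal action is $a^*=(0,0)$. The four models make different predictions there and fit equally well. All of them omit the harm that a trial in one division does to the other.

**Theorem 3 (A Continuum of Exponents under Separation).** *In this separating problem, the regret exponent is almost surely*
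$$
\kappa(\rho)=\max\Big\{\frac12,\ \frac2\pi\arctan\rho\Big\}.
$$

A trial in one division discredits the hypothesis that prompted it. Through the spillover, it also discredits the current policy of the other division. When $\rho>1$ the second effect is the larger, and correcting one mistake provokes further mistakes. Geometrically, the two log-likelihood ratios form a walk in a quadrant whose sides push it toward the corner. For all $\rho>1$, every pairwise drift has the same sign, so signs alone do not determine the exponent.

## 4 Regret without Separation

### 4.1 Convergent Beliefs with Polynomial Regret

Fix $\kappa\in(0,1)$. Let $G=6/(1-\kappa)$ and $\psi_k=2\pi k/5$ for $k=0,\dots,4$. There are seven actions: a safe action $a^*$, a probe action $b$, and five core actions $k=0,\dots,4$. All true and perceived rewards are Gaussian with variance one and the following means.

| | $a^*$ | $b$ | Core action $k$ |
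|---|---|---|---|
| Truth | $0.9$ | $0$ | $-G$ |
| Model $\nu$ | $0.9$ | $0$ | $-\cos\psi_k$ |
| Model $\gamma$ | $0.9$ | $1$ | $-\cos\psi_k$ |
| Core model $\theta^{(j)}$, $j=0,\dots,4$ | $0.9$ | $-\sqrt{1-\kappa}$ | $\cos(\psi_j-\psi_k)$ |

Since $-\cos\psi_k\le\cos(\pi/5)<0.9$, model $\nu$ recommends $a^*$. Model $\gamma$ recommends $b$, and $\theta^{(j)}$ recommends core action $j$.

**Theorem 4 (Concentration with Any Exponent).** *In this problem, almost surely,*
$$
\pi_t(\nu)\to1\qquad\text{and}\qquad\mathrm{Regret}_T=T^{\kappa+o(1)}.
$$

The five core models are self-defeating as a group, so their relative log-odds remain stable. On data from core actions, the log-likelihood of $\nu$ is an affine combination of theirs. Core actions therefore supply no lasting evidence for or against $\nu$, however often they are played.

Only the probe moves the posterior toward $\nu$. It is played just often enough to keep the weight of $\gamma$ near $1/t$, which takes about $2\log t$ plays. That evidence lowers the weight of the core models only to about $t^{-(1-\kappa)}$. They are eliminated in the limit, but are sampled about $T^\kappa$ times by date $T$.

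### 4.2 Application: Monopoly Pricing with an Outside Option

A monopolist serves two markets, each as in DCQ's pricing application. At price $p$, demand in market $k$ is $\omega_k^*-\beta_kp$ plus independent standard normal noise. The firm believes that the slope is $\hat\beta_k>0$ and that the intercept is either $\omega_{L,k}$ or $\omega_{H,k}$, where $0<\omega_{L,k}<\omega_{H,k}$. The corresponding prices are $p_{i,k}=\omega_{i,k}/(2\hat\beta_k)$ for $i\in\{L,H\}$. This gives four models: $LL$, $HL$, $LH$ and $HH$.

In each period the firm may pay a fixed cost, post one of the four price pairs, and observe both demands. Alternatively, it may stay closed, earning and learning nothing. We assume that staying closed is the unique optimal action among these five, and that $LL$ is the only model recommending it.

Put $\delta_k=\omega_{H,k}-\omega_{L,k}$. At price $p_{i,k}$, the log-likelihood ratio of the high to the low intercept in market $k$ is $\mathcal N(\Delta_{i,k},\delta_k^2)$, where
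$$
\Delta_{i,k}=\delta_k\Big(\omega_k^*-\frac{\omega_{H,k}+\omega_{L,k}}2+(\hat\beta_k-\beta_k)p_{i,k}\Big).
$$
Suppose each market is self-defeating, so that $\Delta_{H,k}<0<\Delta_{L,k}$. Define
$$
w_k=\Delta_{L,k}-\Delta_{H,k},\qquad \alpha_k=\frac{\Delta_{L,k}}{w_k},\qquad
\lambda_k=\frac1{w_k}\cdot\frac{2(\alpha_1+\alpha_2-1)}{\delta_1^2/w_1^2+\delta_2^2/w_2^2},\qquad \kappa=\lambda_1+\lambda_2 .
$$

**Theorem 5 (Intermittent Operation).** *In this pricing problem, suppose that $0<\kappa<1$ and*
$$
\Delta_{H,1}-\Delta_{L,2}<\lambda_1\delta_1^2-\lambda_2\delta_2^2<\Delta_{L,1}-\Delta_{H,2}.\tag{1}
$$
*Then the regret exponent is almost surely $\kappa$. Moreover, almost surely $T^{-1}\sum_{t<T}\pi_t(LL)\to1$, while $\pi_t$ returns infinitely often to a fixed compact subset of the interior of the simplex.*

For identical markets, (1) holds automatically and
$$
\kappa=\frac{2(\Delta_H+\Delta_L)}{\delta^2}.
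$$

Counted in operating periods, beliefs are stable. Occasionally, however, both markets look weak together. A log-odds lead of $x$ for model $LL$ arises with frequency about $e^{-\kappa x}$, and it keeps the firm closed for about $e^x$ periods. When $\kappa<1$, these rare closures fill almost all of calendar time.

**Example 1.** Fix $\kappa\in(0,1)$. Let the fixed cost be $10$, and in both markets take
$$
\hat\beta=\tfrac12,\quad\omega_L=1,\quad\omega_H=5,\quad\beta=\tfrac58+\tfrac\kappa2,\quad\omega^*=\tfrac{27}8+\tfrac{5\kappa}2 .
$$
The prices are $1$ and $5$. Perceived optimal revenue per market is $1/2$ under the low intercept and $25/2$ under the high one, so only $LL$ recommends closing. True revenues per market are $11/4+2\kappa$ and $5/4$, so closing is strictly optimal. Finally, $\delta=4$, $\Delta_H=-1$ and $\Delta_L=1+8\kappa$, which gives exponent $\kappa$.

All hypotheses of Theorem 5 are strict inequalities in the eleven demand and cost parameters. They therefore hold on a neighborhood of each of these examples, including asymmetric markets.

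### 4.3 Complete Classification of Exponents

Call $\kappa$ *attainable* in a class of problems if some problem in that class has regret exponent $\kappa$ with positive probability. Theorems 1, 3 and 5, Proposition 1 and Example 1 give the following.

**Corollary 1 (Attainable Exponents).** *Under Assumption 1, the attainable exponents are exactly those in the table. Each occurs almost surely in some problem of the stated class with at most four models.*

| Class of problems | Attainable exponents |
|---|---|
| Two models | $\{0,\frac12,1\}$ |
| Finitely many models, separating | $\{0\}\cup[\frac12,1]$ |
| Finitely many models | $[0,1]$ |

## 5 Conclusion

Whether convergence of beliefs protects a misspecified learner depends on what the optimal action reveals. In separating problems, convergence to a good model means finitely many mistakes. Without separation, it is compatible with every polynomial rate short of linear.

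The intermediate rates need structure. If a single model fits best at the optimal action, Theorem 1 leaves only bounded and linear regret. The constructions in Theorems 3–5 also use exact linear relations among log-likelihoods, and they fall outside the rank condition under which DCQ prove irreducibility. In the pricing application, the outside option and the independence of the two markets supply this structure for an open set of parameters.

We leave open whether three models can produce an exponent outside $\{0,1/2,1\}$. We also leave open the limit law of regret on the scale $T^\kappa$.

# Appendices

## A Proofs of the Main Results

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem and the prior. Lemmas 1–3 are stated and proved in Appendix B.

### A.1 Proof of Theorem 1

Realize the signals of each action as an i.i.d. sequence, read in order as that action is played. Since $\mathbb P(\pi_t(\theta_t)<t^{-2})\le|\Theta|t^{-2}$, the Borel–Cantelli lemma gives, almost surely,
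$$
\pi_t(\theta_t)\ge t^{-2}\quad\text{for all large }t.\tag{2}
$$
By the strong law, there is a finite random constant $\Xi$ such that the prior and the $N_t$ mistakes together contribute at most $\Xi(1+N_t)$, in absolute value, to any posterior log-odds at date $t$. Comparing $\theta\notin\Theta^*$ with a best-fitting model, and enlarging $\Xi$, we obtain
$$
\pi_t(\theta)\le\exp\{-c(t-N_t)+\Xi(1+N_t)\}\qquad(\theta\notin\Theta^*,\ t\ge0).\tag{3}
$$

*Part 1.* By (2) and (3), there is a random $\varepsilon\in(0,1)$ such that, for large $t$, the inequality $N_t\le\varepsilon t$ implies $\theta_t\in\Theta^*$.

Suppose all models in $\Theta^*$ are good. If $N_t\le\varepsilon t$ at one large date, then $N_{t+1}=N_t\le\varepsilon(t+1)$, and by induction there are no further mistakes. Otherwise regret is linear.

Suppose all models in $\Theta^*$ are bad. If $N_T\le\varepsilon T/4$ for a large $T$, then every period in $[T/2,T)$ is a mistake, a contradiction.

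*Part 2.* Let $\gamma\in\Theta^*$ be bad, with no good twin. We may assume that a good model exists, since otherwise $N_T=T$. For each good $\nu$, let $W_n^\nu$ be the sum of $Z^\nu=\log(f_{\gamma,a^*}/f_{\nu,a^*})$ over the first $n$ signals of $a^*$. We first show that
$$
\liminf_n\mathbb P\Big(\min_{\nu\text{ good}}W_n^\nu\ge\sqrt n\Big)>0.\tag{4}
$$
If $\nu\notin\Theta^*$, then $Z^\nu$ has positive mean, so $\mathbb P(W_n^\nu\ge\sqrt n)\to1$. It remains to treat the set $I$ of good models in $\Theta^*$, if it is nonempty. The vector $(Z^\nu)_{\nu\in I}$ has mean zero. Let $\Sigma$ be its covariance matrix.

Suppose the range of $\Sigma$ contains no strictly positive vector. By separation of convex sets, some probability vector $(c_\nu)_{\nu\in I}$ is orthogonal to that range. Then $\sum_\nu c_\nu Z^\nu=0$ almost surely. By mutual absolute continuity,
$$
f_{\gamma,a^*}=\prod_{\nu\in I}f_{\nu,a^*}^{c_\nu}\le\sum_{\nu\in I}c_\nu f_{\nu,a^*}\quad\text{almost everywhere}.
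$$
Both sides integrate to one, so the arithmetic–geometric mean inequality is an equality. Every $\nu$ with $c_\nu>0$ is then a twin of $\gamma$, a contradiction. Hence $\mathcal N(0,\Sigma)$ gives positive mass to the open set $\{x:\min_\nu x_\nu>1\}$, and the central limit theorem gives (4).

Suppose the $(n+1)$st play of $a^*$ occurs at a large date $t$. Then $\theta_t$ is good, and (2) gives $\pi_t(\gamma)/\pi_t(\theta_t)\le t^2$. Thus $\min_\nu W_n^\nu\le2\log t+\Xi(1+N_t)$. After enlarging $\Xi$ to cover the early dates, we conclude that whenever $N_T<T/2$,
$$
\max_{n\le T/2}\min_\nu W_n^\nu\le2\log T+\Xi(1+N_T).
$$
By (4) and Lemma 2, the left side is at least $T^{1/2-o(1)}$. ∎

### A.2 Proof of Theorem 2

On $\{\pi_t(\nu)\to1\}$, the martingale strong law gives $N_t=o(t)$. By (3), every model outside $\Theta^*$ then has summable posterior weights. In particular, we may assume that $\nu\in\Theta^*$. By the conditional Borel–Cantelli lemma, it suffices to show that $\sum_t\pi_t(\gamma)<\infty$ on this event for each bad $\gamma\in\Theta^*$.

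Let $\Lambda=f_{\gamma,a^*}/f_{\nu,a^*}$. Under $g_{a^*}$, the variable $\log\Lambda$ has mean zero and is not constant, so $\mathbb E\Lambda>1$. Choose $K>1$, and then $\eta>0$, such that
$$
(1-\eta)\,\mathbb E\min(\Lambda,K)\ge1+\eta,\qquad \frac{\eta}{1-\eta}\le\frac1K .
$$
Put $Y_t=\min\{1,\pi_t(\gamma)/\pi_t(\nu)\}$. If $\pi_t(\nu)\ge1-\eta$, then $Y_t\le1/K$, and $a^*$ is played with probability at least $1-\eta$. In that case
$$
\mathbb E[Y_{t+1}\mid\pi_t]\ge(1-\eta)\,Y_t\,\mathbb E\min(\Lambda,K)\ge(1+\eta)Y_t .
$$
Fix $t_0$, and let $\sigma$ be the first $t\ge t_0$ with $\pi_t(\nu)<1-\eta$. Since $0\le Y_t\le1$, summing the last inequality gives $\eta\,\mathbb E\sum_{t_0\le t<\sigma}Y_t\le1$. Thus $\sum_t\pi_t(\gamma)<\infty$ almost surely on $\{\sigma=\infty\}$. The union of these events over $t_0$ contains $\{\pi_t(\nu)\to1\}$. ∎

### A.3 Proof of Proposition 1

If both models are good, the exponent is $0$. If both are bad, it is $1$. Such problems are separating.

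Now let $\nu$ be good and let $\gamma$ recommend $b\ne a^*$. By Theorem 1, we may assume that both are best-fitting. The log-odds of $\nu$ against $\gamma$ are
$$
S_t=S_0+W(t-N_t)+V(N_t),
$$
where $W$ is a mean-zero random walk and $V$ is a random walk with some drift $\Delta_b$. By (2), $S_t\le2\log t$ at late plays of $b$, and $S_t\ge-2\log t$ at late plays of $a^*$. Hence
$$
\max_{m<N_T}V(m)\le\max_{n\le T}|W(n)|+O(\log T),\tag{5}
$$
$$
\max_{n<T-N_T}\big(-W(n)\big)\le\max_{m\le N_T}V(m)+O(\log T).\tag{6}
$$

*The models are not twins.* Theorem 1 gives $N_T\ge T^{1/2-o(1)}$. If $\Delta_b>0$, then (5) and the law of the iterated logarithm give exponent $1/2$. If $\Delta_b\le0$, the right side of (6) is at most $N_T^{1/2+o(1)}$. By Lemma 2, the left side is at least $T^{1/2-o(1)}$ unless $N_T\ge T/2$. The exponent is therefore $1$.

*The models are twins.* Then $W\equiv0$. The increments of $V$ are not constant, since the models rank $a^*$ and $b$ differently. If $\Delta_b\ge0$, then (5) and Lemma 2 give exponent $0$. If $\Delta_b<0$, then $S_t$ is bounded above, so the probability of playing $b$ stays bounded away from zero and regret is linear.

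The unit-variance Gaussian problem with means $\nu=(1,-1)$, $\gamma=(-1,1)$ and $g=(0,-1)$ is separating and has exponent $1/2$. ∎

### A.4 Proof of Theorem 3

Let $X_{t,k}$ be the cumulative log-likelihood ratio of $\theta_k=0$ against $\theta_k=1$. Then $X_t$ is a Markov chain in $\mathbb R^2$. At state $x$, action $a$ has probability proportional to $\pi_0(a)e^{-a_1x_1-a_2x_2}$. Consequently, up to constant factors,
$$
\mathbb P_x(a_k=1)\asymp\frac1{1+e^{x_k}},\qquad\mathbb P_x(a_k=0)\asymp\frac1{1+e^{-x_k}}.\tag{7}
$$
Each coordinate moves by $\pm\ell$, where $\ell=\log\frac{1+\epsilon}{1-\epsilon}$. Under $a^*$ the increment has mean zero and covariance $\ell^2I$. Under $(1,0)$, $(0,1)$ and $(1,1)$, its mean is $2\epsilon\ell$ times $(1,-\rho)$, $(-\rho,1)$ and $(1,1)$, respectively.

Write $m(x)$ for the probability of a mistake at $x$, and put $\mathcal LF(x)=\mathbb E_xF(X_1)-F(x)$. Let $(r,\vartheta)$ be polar coordinates and let $\chi=(4/\pi)\arctan\rho$.

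**Step 1: Two drift bounds.** By (7), both $x_k\mathbb P_x(a_k=1)$ and $-x_k\mathbb P_x(a_k=0,\,a_{3-k}=1)$ are bounded above. Hence $\mathcal L|x|^2\le C$, and
$$
\mathbb E|X_T|^2\le CT.\tag{8}
$$
Next, the function $P(x)=e^{-x_1}+e^{-x_2}$ satisfies
$$
\mathcal LP\le-cP+Cm.\tag{9}
$$
Indeed, when $a_k=1$, the quantity $e^{-x_k}$ is multiplied in mean by
$$
(\tfrac12+\epsilon)e^{-\ell}+(\tfrac12-\epsilon)e^{\ell}=\frac{1-3\epsilon^2}{1-\epsilon^2}<1.
$$
By (7), there is $R$ such that $\mathcal Le^{-x_k}\le-ce^{-x_k}$ for $x_k\le-R$. For $x_k>-R$, both $e^{-x_k}$ and $|\mathcal Le^{-x_k}|$ are at most $Cm(x)$. This proves (9).

**Step 2: A Lyapunov function.** Take $u,v\in(1,2)$ and $s\in\{+1,-1\}$ such that
$$
u-v\quad\text{and}\quad v\tan(v\pi/4)-\rho u\quad\text{both have strict sign }s.\tag{10}
$$
On the wedge $\Gamma=\{-\eta\le\vartheta\le\pi/2+\eta\}$, for $r\ge1$, set
$$
h=r^u\cos\big(v(\vartheta-\pi/4)\big).
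$$
Using cutoffs in $r$ and $\vartheta$, extend $h$ smoothly to the plane so that its derivatives of order $j\le3$ are $O(r^{u-j})$ at infinity.

On $\Gamma$, the Laplacian of $h$ is $(u^2-v^2)h/r^2$. On the positive $x_1$-axis,
$$
(-\rho,1)\cdot\nabla h=r^{u-1}\big(v\sin(v\pi/4)-\rho u\cos(v\pi/4)\big).
$$
The same formula gives $(1,-\rho)\cdot\nabla h$ on the positive $x_2$-axis. Choose $\eta\in(0,\pi/4)$ so small that $h\ge cr^u$ on $\Gamma$ and that these two derivatives keep the sign $s$ within angle $\eta$ of their respective axes.

For $x\in\Gamma$ with $r$ large, Taylor's formula gives the following bounds.

- Given $a^*$, the mean increment of $sh$ is at least $cr^{u-2}$.
- Given $(0,1)$ within angle $\eta$ of the $x_1$-axis, or $(1,0)$ within angle $\eta$ of the $x_2$-axis, it is at least $cr^{u-1}$.
- In every remaining case, $a_k=1$ for a coordinate with $x_k\ge cr$. By (7) this has probability $O(e^{-cr})$, and the increment is $O(r^{u-1})$.

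Thus $s\mathcal Lh\ge cr^{u-2}+cr^{u-1}m$ on $\Gamma$ for large $r$. Outside $\Gamma$, we have $P\ge e^{r\sin\eta}$ and $|\mathcal Lh|=O(r^{u-1})$.

Put $H=h-sP$, so that $s\mathcal LH=s\mathcal Lh-\mathcal LP$. By (9), and because $u>1$, there is a closed disc $K$ such that
$$
s\mathcal LH\ge c(1+r)^{u-2}+m\qquad\text{outside }K.\tag{11}
$$

**Step 3: Upper bound.** Take $v\in(\max\{1,\chi\},2)$ and $u$ slightly larger than $v$. Then (10) holds with $s=+1$, and $H\le C(1+r)^u$.

The function $\Phi=(H-\max_KH)^+$ satisfies $\mathcal L\Phi\ge0$. Outside $K$ this follows from (11) and Jensen's inequality, and on $K$ it holds because $\Phi=0$ there.

The increment $(\ell,\ell)$ has probability bounded below at every state. For a fixed large $j$, a run of $j$ such increments takes every point of $K$ into $\{\Phi\ge1\}$. Therefore
$$
c\,\mathbb P(X_t\in K)\le\mathbb E\Phi(X_{t+j})-\mathbb E\Phi(X_t).
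$$
Summing over $t<T$ and using (8) gives $\sum_{t<T}\mathbb P(X_t\in K)\le CT^{u/2}$. Since $m\le\mathcal LH+C\mathbf 1_K$,
$$
\mathbb EN_T\le\mathbb EH(X_T)-H(X_0)+CT^{u/2}\le CT^{u/2}.
$$
Lemma 1 gives $N_T\le T^{u/2+o(1)}$. We may take $u$ arbitrarily close to $\max\{1,\chi\}$.

**Step 4: Lower bound.** For $\rho\le1$, Theorem 1 gives the required bound. For $\rho>1$, take $v\in(1,\chi)$ and $u$ slightly smaller than $v$, so that (10) holds with $s=-1$.

After adding a constant to $H=h+P$, we have $H\ge c(1+r)^u$ on the whole plane. Since $m$ is bounded below on $K$, (11) shows that
$$
H(X_t)+c\sum_{i<t}(1+|X_i|)^{u-2}-CN_t
$$
is a supermartingale.

Stop it at the first date when $t=T$, $N_t=n$, or $|X_t|\ge\sqrt T$. On $\{N_T<n\}$, either $|X_t|\ge\sqrt T$ at that date, or the sum has $T$ terms, each at least $cT^{(u-2)/2}$. In both cases the first two terms total at least $cT^{u/2}$. Optional stopping gives
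$$
\mathbb P(N_T<n)\le C(1+n)T^{-u/2}.
$$
Take $n=\lceil T^{u/2-\varepsilon}\rceil$ for small $\varepsilon>0$, and apply Borel–Cantelli along powers of two. By monotonicity, $N_T\ge T^{u/2-o(1)}$. We may take $u$ arbitrarily close to $\chi$. ∎

### A.5 Proof of Theorem 4

**Step 1: The core is stable.** Let $v(\psi)=(\cos\psi,\sin\psi,\cos2\psi,\sin2\psi)$. Suppose core action $k$ yields reward $R$. Up to a term independent of $\psi$, the log-likelihood of the mean $\cos(\psi-\psi_k)$ is
$$
R\cos(\psi-\psi_k)-\tfrac14\cos(2\psi-2\psi_k)=\langle\zeta,v(\psi)\rangle,
$$
where
$$
\zeta=\big(R\cos\psi_k,\ R\sin\psi_k,\ -\tfrac14\cos2\psi_k,\ -\tfrac14\sin2\psi_k\big).
$$
On core actions, model $\theta^{(j)}$ corresponds to $\psi=\psi_j$, while $\nu$ and $\gamma$ correspond to the angle $\psi=\pi$.

Let $z_n$ be the sum of the vectors $\zeta$ over the first $n$ core plays. The core models agree about $a^*$ and $b$. Hence $(z_n)$ is a Markov chain that selects $k$ with probability proportional to $\pi_0(\theta^{(k)})e^{\langle z,v(\psi_k)\rangle}$. Its increment is then Gaussian with mean $-Dv(\psi_k)$, where $D=\operatorname{diag}(G,G,\frac14,\frac14)$.

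The five vectors $v(\psi_k)$ have squared length $2$ and pairwise inner products $-1/2$. They form a regular simplex centered at the origin, with inradius $\sqrt2/4$. Thus $2\max_k\langle e,v(\psi_k)\rangle\ge|e|/\sqrt2$ for every $e$.

In the notation of Lemma 3, $\sigma_k^2(e)\le|e|^2/G^2$ and $|e|\le\sqrt G\,\|e\|$. The lemma therefore applies with $p=G^{3/2}/2$, and it gives $\sup_n\mathbb Ee^{G|z_n|/2}<\infty$.

Define
$$
M_n=\sum_j\frac{\pi_0(\theta^{(j)})}{\pi_0(\nu)}\exp\langle z_n,v(\psi_j)-v(\pi)\rangle .
$$
Then $|\log M_n|\le C+3|z_n|$. With $q=1/(1-\kappa)=G/6>1$, we obtain
$$
\sup_n\mathbb E\big[M_n^q+M_n^{-q}\big]<\infty.\tag{12}
$$

**Step 2: Posterior odds.** After $m$ probe plays and $n$ core plays, write $Q_m$ for the odds of $\gamma$ against $\nu$. The total odds of the core models against $\nu$ are $B_mM_n$, where $B_m$ is their common likelihood ratio against $\nu$ on the probe data. By the strong law,
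$$
\log Q_m=-\frac m2+o(m),\qquad\log B_m=-\frac{(1-\kappa)m}2+o(m).\tag{13}
$$

**Step 3: Continuous time.** As in the urn embedding of Athreya and Karlin (1968), let safe, probe and core plays occur in continuous time $\tau$ at rates $1$, $Q_m$ and $B_mM_n$. These rates are proportional to the posterior probabilities, so the ordered sequence of plays has the law of TS.

Concretely, take independent copies of a unit Poisson process, the probe rewards, the chain $(z_n)$, and unit exponential variables $E_i'$ and $E_i$. The Poisson process counts safe plays. The probe count $m(\tau)$ has holding times $E_i'/Q_i$. The core count is
$$
n(\tau)=\max\Big\{n:\ \sum_{i<n}\frac{E_i}{M_i}\le\int_0^\tau B_{m(s)}\,ds\Big\}.
$$
Since $\log E_m'=o(m)$ almost surely, (13) gives $m(\tau)=(2+o(1))\log\tau$. Hence $B_{m(\tau)}=\tau^{-(1-\kappa)+o(1)}$, and the integral above is $\tau^{\kappa+o(1)}$.

By (12) and Lemma 1, both $\sum_{i<n}E_i/M_i$ and $\sum_{i<n}M_i$ are at most $n^{1+o(1)}$. By Cauchy–Schwarz, their product is at least $(\sum_{i<n}\sqrt{E_i})^2$, which is at least $cn^2$ for large $n$. Thus $\sum_{i<n}E_i/M_i=n^{1+o(1)}$, and
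$$
n(\tau)=\tau^{\kappa+o(1)}.
$$
The total number of plays by time $\tau$ is $(1+o(1))\tau$, and $m(\tau)+n(\tau)$ of them are mistakes. This proves the claim about regret.

Finally, (12) and Borel–Cantelli give $M_n\le n^{1-\kappa+o(1)}$. Therefore
$$
B_{m(\tau)}M_{n(\tau)}\le\tau^{-(1-\kappa)^2+o(1)}\to0 .
$$
Also $Q_{m(\tau)}\to0$, so $\pi_t(\nu)\to1$. ∎

### A.6 Proof of Theorem 5

**Step 1: The chain of operating periods.** Let $z_n\in\mathbb R^2$ hold the cumulative log-likelihood ratios of the high against the low intercepts after $n$ operating periods. Write its coordinates as $z^{(1)},z^{(2)}$. Identify $HL$, $LH$ and $HH$ with the vectors $j=(1,0),(0,1),(1,1)$, and put $q_j=\pi_0(j)/\pi_0(LL)$.

The chain selects $j$ with probability proportional to $q_je^{\langle z,j\rangle}$. Its increment is Gaussian with mean $-D(j-\alpha)$, where $D=\operatorname{diag}(w_1,w_2)$ and $\alpha=(\alpha_1,\alpha_2)$.

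We have $\alpha_k<1$, and $\kappa>0$ gives $\alpha_1+\alpha_2>1$. Thus $\alpha$ is interior to the triangle formed by the three vectors $j$. Lemma 3, with $v_j=j-\alpha$, provides a function $F\ge1$ with compact sublevel sets such that
$$
\mathbb E[F(z_{n+1})\mid z_n]\le\varrho F(z_n)+C,\qquad\varrho<1.\tag{14}
$$
It also gives the asserted returns to a compact set.

Put $L(z)=-\max\{z^{(1)},z^{(2)}\}$. Given the chain, the numbers $\tau_n$ of calendar periods spent at $z_n$ are independent geometric variables with means
$$
\mu(z_n)=1+\Big(\sum_jq_je^{\langle z_n,j\rangle}\Big)^{-1}\asymp1+e^{L(z_n)}.\tag{15}
$$
It suffices to prove that $T_n=\sum_{i<n}\tau_i$ equals $n^{1/\kappa+o(1)}$. This gives $N_T=T^{\kappa+o(1)}$, and the martingale strong law then gives $T^{-1}\sum_{t<T}\pi_t(LL)\to1$.

**Step 2: Upper bound on $T_n$.** Let $U(z)=-\lambda_1z^{(1)}-\lambda_2z^{(2)}$ and $\varsigma=\lambda_1^2\delta_1^2+\lambda_2^2\delta_2^2$. By definition, $\lambda_1w_1=\lambda_2w_2$ and $\varsigma=2\lambda_1w_1(\alpha_1+\alpha_2-1)$. Under both $HL$ and $LH$, the increment of $U$ therefore has law $\mathcal N(-\varsigma/2,\varsigma)$.

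The probability of selecting $HH$ satisfies
$$
p_{HH}(z)\le Ce^{\min\{z^{(1)},z^{(2)}\}}\le Ce^{-U(z)/\kappa}.\tag{16}
$$
Fix $\eta\in(0,1)$. Under $HL$ and $LH$, the quantity $e^{\eta U}$ is multiplied in mean by $e^{-\eta(1-\eta)\varsigma/2}<1$. Under $HH$ the factor is a finite constant. By (16), $e^{\eta U}$ satisfies an inequality of the form (14), so $\sup_n\mathbb Ee^{\eta U(z_n)}<\infty$.

Since $\kappa L\le U$ and $\eta\kappa<1$, Jensen's inequality and (15) give $\sup_n\mathbb E\tau_n^{\eta\kappa}<\infty$. By subadditivity, $\mathbb ET_n^{\eta\kappa}\le Cn$. Applying Lemma 1 and letting $\eta\uparrow1$ gives $T_n\le n^{1/\kappa+o(1)}$.

**Step 3: The probability of a deep excursion.** We claim that for each compact $K$ and each $\varepsilon\in(0,1/3)$, there is $c>0$ such that, for all large $m$,
$$
\inf_{z\in K}\mathbb P_z\Big(L(z_{m+1})\ge(1-\varepsilon)\frac{\varsigma m}{2\kappa}\Big)\ge c\,e^{-(1+\varepsilon)\varsigma m/2}.\tag{17}
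$$
The one-step law from any point of $K$ dominates a fixed multiple of the uniform law on the unit square. It is therefore enough to prove the bound for $L(z_m)$ with $z_0$ uniform on that square.

Define a second law $\mathbb Q$ with this initial distribution. Under $\mathbb Q$, the chain selects only $HL$ or $LH$, with the original relative weights. The mean of each increment is shifted by $-(\lambda_1\delta_1^2,\lambda_2\delta_2^2)$, which multiplies the density of an increment $\zeta$ by $e^{U(\zeta)}$. The increments of $U$ are then i.i.d. $\mathcal N(\varsigma/2,\varsigma)$.

Under $\mathbb Q$, the difference $z^{(1)}-z^{(2)}$ is itself a Markov chain. By (1), its mean increment is $-d_1<0$ under $HL$ and $d_2>0$ under $LH$. Lemma 3 applies in dimension one, with $D=d_1+d_2$, $v_{HL}=d_1/D$ and $v_{LH}=-d_2/D$. By Borel–Cantelli, the difference is $O(\log m)$. Consequently, $\mathbb Q$-almost surely,
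$$
U(z_m)/m\to\varsigma/2,\qquad L(z_m)/m\to\varsigma/(2\kappa).
$$
By (16), the product $\Pi=\prod_{i\ge0}(1-p_{HH}(z_i))$ is $\mathbb Q$-almost surely positive.

Let $\mathcal E_m$ be the event that $U(z_m)-U(z_0)\le(1+\varepsilon)\varsigma m/2$ and $L(z_m)\ge(1-\varepsilon)\varsigma m/(2\kappa)$. Restricting to paths that do not select $HH$ in the first $m$ steps,
$$
\mathbb P(\mathcal E_m)\ge\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal E_m}\,e^{-(U(z_m)-U(z_0))}\,\Pi\big]\ge e^{-(1+\varepsilon)\varsigma m/2}\,\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal E_m}\Pi].
$$
The last expectation tends to $\mathbb E_{\mathbb Q}\Pi>0$. This proves (17).

**Step 4: Lower bound on $T_n$.** By (14), there are a fixed compact set $K$ and integers $m'=O(\log n)$ with the following property. From any state with $F\le n^3$, the chain is in $K$ after $m'$ steps with probability at least $1/2$.

Let $m=\lfloor2(1-2\varepsilon)(\log n)/\varsigma\rfloor$. By (17), after a further $m+1$ steps the chain has $L\ge(1-3\varepsilon)(\log n)/\kappa$ with probability at least $cn^{-(1-\varepsilon)}$. A geometric variable is at least half its mean with probability at least $1/2$.

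Divide the first $n$ steps into blocks of length $m'+m+2=O(\log n)$. Conditionally on the past, a block that starts with $F\le n^3$ contains a holding time of at least $cn^{(1-3\varepsilon)/\kappa}$ with probability at least $cn^{-(1-\varepsilon)}$. By (14) and Markov's inequality, the probability that some block starts with $F>n^3$ is at most $Cn^{-2}$. Hence
$$
\mathbb P\big(T_n<cn^{(1-3\varepsilon)/\kappa}\big)\le Cn^{-2}+\exp(-cn^{\varepsilon}/\log n).
$$
This is summable. Letting $\varepsilon\downarrow0$ gives $T_n\ge n^{1/\kappa-o(1)}$. ∎

## B Supporting Lemmas

**Lemma 1 (From Moments to Paths).** *If $Y_n\ge0$ is nondecreasing and $\mathbb EY_n\le Cn^a$ for some $a>0$, then $Y_n\le n^{a+o(1)}$ almost surely.*

*Proof.* For $\varepsilon>0$, Markov's inequality gives $\mathbb P(Y_{2^k}>2^{k(a+\varepsilon)})\le C2^{-k\varepsilon}$. Apply Borel–Cantelli and monotonicity. ∎

**Lemma 2 (Simultaneous Leads).** *Let $W_n$ be a random walk in $\mathbb R^d$ with square-integrable increments and $W_0=0$. If $\liminf_n\mathbb P(\min_iW_n^i\ge\sqrt n)>0$, then almost surely*
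$$
\max_{n\le T}\min_iW_n^i\ge T^{1/2-o(1)}.
$$

*Proof.* The hypothesis forces every coordinate to have nonnegative drift. By the law of the iterated logarithm, $\min_iW_n^i\ge-\sqrt n\log n$ for all large $n$.

Fix $\varepsilon\in(0,1)$. For $T=2^m$, put $n_k=m^{4k}$. When $m$ is large, at least $cm/\log m$ indices $k$ satisfy $T^{1-\varepsilon}\le n_{k-1}<n_k\le T$. For these indices, the events
$$
\min_i\big(W_{n_k}^i-W_{n_{k-1}}^i\big)\ge\sqrt{n_k-n_{k-1}}
$$
are independent and have probabilities bounded below. The probability that all of them fail is at most $e^{-cm/\log m}$, which is summable in $m$.

Thus, for every large $m$, one of them occurs. For that index $k$,
$$
\min_iW_{n_k}^i\ge\sqrt{n_k-n_{k-1}}-m\sqrt{n_{k-1}}\ge\tfrac12\sqrt{n_k}\ge\tfrac12T^{(1-\varepsilon)/2}.
$$
Monotonicity extends the bound, up to a constant, to all large $T$. ∎

The last lemma is an exponential drift estimate in the style of Hajek (1982). It applies the geometry of DCQ's angle condition in a weighted norm.

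**Lemma 3 (Exponential Moments for Self-Defeating Models).** *Let $v_1,\dots,v_J\in\mathbb R^d$ have the origin in the interior of their convex hull. Let $q_j>0$, let $D$ be symmetric positive definite, and let $\Sigma_j$ be positive semidefinite. Consider the chain that, at $z$, selects $j$ with probability proportional to $q_je^{\langle z,v_j\rangle}$ and adds an independent $\mathcal N(-Dv_j,\Sigma_j)$ increment.*

*Put $\|z\|^2=z^\top D^{-1}z$ and $\sigma_j^2(e)=e^\top D^{-1}\Sigma_jD^{-1}e$. Suppose $p>0$ satisfies*
$$
p\,\sigma_j^2(e)<2\max_i\langle e,v_i\rangle\qquad\text{for all }j\text{ and all }e\text{ with }\|e\|=1,
$$
*as every sufficiently small $p$ does. Then $F(z)=\exp(p\|z\|)$ satisfies*
$$
\mathbb E[F(z_{n+1})\mid z_n]\le\varrho F(z_n)+C
$$
*for some $\varrho<1$. In particular, $\sup_n\mathbb EF(z_n)<\infty$ if $z_0$ is bounded, and the chain almost surely visits a fixed compact set infinitely often.*

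*Proof.* By compactness,
$$
\varrho_0=\max_{j,\ \|e\|=1}\exp\Big\{-p\max_i\langle e,v_i\rangle+\frac{p^2}2\sigma_j^2(e)\Big\}<1.
$$
Let $\|z\|\to\infty$ along a sequence with $z/\|z\|\to e$. Any index that does not maximize $\langle e,v_j\rangle$ is selected with vanishing probability. For fixed $\zeta$, the difference $\|z+\zeta\|-\|z\|$ converges to $e^\top D^{-1}\zeta$ and is at most $\|\zeta\|$.

By dominated convergence, given the index $j$,
$$
\frac{\mathbb EF(z+\zeta)}{F(z)}\to\exp\Big\{-p\langle e,v_j\rangle+\frac{p^2}2\sigma_j^2(e)\Big\}.
$$
Hence $\limsup_{\|z\|\to\infty}\mathbb E_zF(z_1)/F(z)\le\varrho_0$. On bounded sets, $\mathbb E_zF(z_1)$ is bounded. This proves the drift inequality for any $\varrho\in(\varrho_0,1)$, and iterating it gives the moment bound.

Outside the compact set $\{F\le2C/(1-\varrho)\}$, the function $F$ contracts in mean by the factor $(1+\varrho)/2$. Since $F\ge1$, the chain enters that set almost surely from every state, and therefore infinitely often. ∎
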